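# Certified Assortment Optimization Under a Nonparametric Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of at most $C$ out of $N$ products to maximize expected revenue, when all that is known about customers is that they maximize a random utility. The seller may test feasible assortments and observe approximate choice probabilities. We give a greedy algorithm whose output is within a prescribed additive error of the optimum under *every* random utility model, and whose tests certify this. The number of tests is polynomial in $N$, the inverse error, and the *width* of the true model, an approximate dimension that the algorithm need not know. We prove that the width is quasi-polynomial for Markov chain, Mallows and independent-utility models, and for nested and cross-nested logit models with dissimilarity parameters at most one. The same holds for probit and mixed logit models with few independent factors or bounded heterogeneity, and for mixtures of polynomially many of these models. A quasi-polynomial number of tests is necessary for such a certificate even when customers follow a multinomial logit model. Our bounds concern experimentation: the final search, which is NP-hard, is exhaustive.

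## 1. Introduction

A seller with limited shelf space wants to solve
$$\max_{|M|\le C} R(M),\qquad R(M)=\sum_{i\in M}p_i\,\mathbb P(i\mid M),$$
where $p_i\in[0,1]$ is the price of product $i$ and $\mathbb P(i\mid M)$ is the probability that a customer offered $M$ buys $i$. These probabilities have to be measured, and only a tiny fraction of the assortments can be tried. The usual remedy is to postulate a parametric choice model and extrapolate. The decision is then only as reliable as the postulate. This paper asks how much experimentation is needed to do without it.

The question comes from Farias, Jagabathula and Shah (2011). They sought a single algorithm, usable with any choice model, that finds a good assortment while evaluating few. They named the nested logit, probit and mixed logit models as cases of interest. Their add-and-exchange algorithm runs under any model, but its guarantee requires the multinomial logit (MNL) model, and a run does not reveal whether that requirement is met. In companion work, Farias et al. (2013) assume only a distribution over preference rankings and bound revenues over all distributions that fit the data. Sturt (2025) optimizes these worst-case bounds. Such bounds are always valid, but for a given data set they may be far apart. We want experiments that bring them together on all feasible assortments at once.

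Earlier results on experimentation are of two kinds. Within a known family, little is needed. An MNL model can be learned on all assortments from $O(N\log N/\varepsilon^2)$ choices (Chierichetti et al. 2026). A Markov chain model is identified by $N+1$ assortments (Blanchet et al. 2016), and under identifiability conditions the nests of a nested logit model are identified by $O(\log N)$ (Yu et al. 2026). These guarantees lapse if the family is wrong. For general random utility models, Chierichetti et al. (2024) use all assortments of size about $\sqrt N$, of which there are $N^{\Theta(\sqrt N)}$. For the related problem of agnostically learning disjunctions, from richer observations, Diakonikolas et al. (2025) obtain complexity $2^{\tilde O(N^{1/3})}$ at constant error. Our aim is an algorithm that is valid in general and much cheaper when the population happens to be structured.

**Overview of our approach.** A customer picks $i$ from both $M$ and $M'$ exactly when she picks $i$ from $M\cup M'$. So if purchase events are viewed as vectors in a Hilbert space, their inner products are choice probabilities and can be measured. For each product we keep a short list of such vectors. To predict a new assortment, we insert its products one at a time and re-express the result in terms of the list. The residual of every step is measurable, and the residuals bound the prediction error under any random utility model. If they are small, we have a certified prediction. If they are large, we have found a new direction and add it to the list.

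Several ingredients are borrowed. Growing a table of prefixes comes from automata learning (Angluin 1987, Beimel et al. 2000; see Kakade et al. 2023 for hidden Markov models). Comparing a residual-driven greedy basis with a Kolmogorov width comes from reduced basis methods (Binev et al. 2011). The determinant potential is standard for linear bandits (Abbasi-Yadkori et al. 2011). Bazzi (2009) and Razborov (2009) showed that mean-square approximations of conjunctions give bounds valid for all distributions with matching low-order moments. Our notion of validity is akin to "knows what it knows" learning (Li et al. 2008) and testable learning (Rubinfeld and Vasilyan 2023).

**Guarantees for our algorithm.** We prove three results.

1. The algorithm is correct under every random utility model. It offers only feasible assortments, and the number of customers it needs is polynomial in $N$, $1/\varepsilon$ and the width of the true model (Theorem 1).
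2. The width is quasi-polynomial for the standard families and their mixtures, with restrictions on the probit and mixed logit cases (Theorem 2). For example, if customers follow a mixture of $K$ Markov chain models with arbitrary transition matrices, then $\exp(O(\log^3(NK/\varepsilon)))$ customers suffice. We know of no earlier quasi-polynomial bound for this class, even for an algorithm that is told the class.
3. For $N\ge C^3$, any procedure that is correct under every random utility model needs $N^{\Omega(\min\{C,\log(1/\varepsilon)\})}$ tests of feasible assortments on some MNL model (Theorem 3). For a range of parameters this matches our upper bound up to the constant in the exponent.

Our tests report which product was bought, as sales data do. They are therefore more informative than the fixed-price revenue subroutine of Farias et al. (2011).

**Organization.** Section 2 presents the algorithm, GreedyCERT. Section 3 states the guarantees, Section 4 proves them, and Section 5 discusses what remains open.

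## 2. Description of GreedyCERT

The products are $\mathcal N=\{1,\dots,N\}$, and $0$ is the no-purchase option. A *random utility model* is a distribution $\mu$ over strict rankings $\succ$ of $\mathcal N\cup\{0\}$. For $i\in M$, let $\chi_{i,M}$ indicate that $i$ is ranked first in $M\cup\{0\}$, so that $\mathbb P(i\mid M)=\mathbb E\chi_{i,M}$. An assortment is *feasible* if $|M|\le C$. We assume $4\le C\le N$, since for smaller $C$ all feasible assortments can be tried.

A *test* specifies a feasible $M$, a product $i\in M$ and a tolerance $\tau$. It returns a number within $\tau$ of $\mathbb P(i\mid M)$, and the error may be adversarial. Given $\varepsilon\in(0,1/2]$, put
$$h=\left\lfloor\frac{C-2}{2}\right\rfloor,\qquad \lambda=\frac{\varepsilon^2}{64C^4}.$$
Then $C-1-2h\in\{1,2\}$.

For each product $i$ the algorithm keeps a list $\mathcal B_i$ of subsets of $\mathcal N\setminus\{i\}$, each of size at most $h$. The list always contains $\emptyset$. Fix $i$, and write $m=|\mathcal B_i|$ and $g(B)=\mathbb P(i\mid B\cup\{i\})$. For $J\subseteq\mathcal N\setminus\{i\}$ with $|J|\le C-1-2h$, define the $m\times m$ matrix
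$$G^J_{B,B'}=g(B\cup B'\cup J),\qquad B,B'\in\mathcal B_i .$$
Every entry concerns a feasible assortment. Let $\hat G^J$ be the same matrix with each value of $g$ replaced by a test result of tolerance $\tau=\lambda/(8m)$. A value is tested when first needed and is stored until $\mathcal B_i$ next grows. We write $G$ for $G^\emptyset$ and $G^j$ for $G^{\{j\}}$.

The basic operation is to *fit* a set $A=\{j_1<\dots<j_k\}\subseteq\mathcal N\setminus\{i\}$ with $k\le h$. Let $a_0\in\mathbb R^m$ be the unit vector indexed by $\emptyset$, and minimize
$$\hat\Phi=\sum_{t=1}^k\Big(a_t^\top\hat Ga_t-2a_t^\top\hat G^{j_t}a_{t-1}+a_{t-1}^\top\hat G^{j_t}a_{t-1}\Big)+\lambda\sum_{t=0}^k|a_t|^2 \tag{1}$$
over $a_1,\dots,a_k\in\mathbb R^m$, where $|\cdot|$ is the Euclidean norm. If the minimum is at most $8h\lambda$, then $A$ is *accepted* with *coefficient vector* $a_k$. Otherwise it is *rejected*. The *prefixes* of $A$ are the sets $A_t=\{j_1,\dots,j_t\}$.

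**Figure 1: GreedyCERT**

> **Input:** capacity $C$, accuracy $\varepsilon$, prices $p$.
>
> 1. Set $\mathcal B_i\leftarrow\{\emptyset\}$ for every $i$. The lists persist between calls.
> 2. For each feasible $M$, call GreedyPREDICT$(M)$ and set $\hat R(M)=\sum_{i\in M}p_i\hat{\mathbb P}(i\mid M)$.
>
> **Output:** a feasible assortment that maximizes $\hat R$.

**Figure 2: GreedyPREDICT**

> **Input:** a feasible assortment $M$. For each $i\in M$:
>
> 1. Partition $M\setminus\{i\}$ into $A,A',J$ with $|A|,|A'|\le h$ and $|J|\le C-1-2h$.
> 2. Fit $A$ and $A'$. If either is rejected, add all prefixes of one rejected set to $\mathcal B_i$ and repeat this step.
> 3. With the coefficient vectors $a$ of $A$ and $a'$ of $A'$, set $\hat{\mathbb P}(i\mid M)=a^\top\hat G^Ja'$.
>
> **Output:** the predictions $\hat{\mathbb P}(i\mid M)$, $i\in M$.

**Running-time complexity.** Proposition 1 below shows that (1) is positive definite, so a fit solves one linear system in at most $hm$ unknowns. A call to GreedyPREDICT therefore takes a number of arithmetic operations polynomial in $N$ and the list sizes. GreedyCERT makes one call per feasible assortment. This search cannot be made efficient in general unless P = NP, because with equal prices and polynomially many rankings it contains maximum coverage (Feige 1998). Any faster search heuristic can use GreedyPREDICT as its revenue subroutine.

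## 3. Theoretical guarantees for GreedyCERT

The *width* $D(\eta)$ of a model $\mu$ is the least positive integer $D$ for which some subspace of $L^2(\mu)$, of dimension at most $D$, is within distance $\eta$ of every $\chi_{i,M}$ with $M$ feasible and $i\in M$.

**Theorem 1.** *Let customers follow any random utility model, and let every test be answered within its tolerance. Put $D=D(\varepsilon/(8C^3))$ and $L=CD\log(C/\varepsilon)$. The following hold for every sequence of calls to GreedyPREDICT, however long and however chosen.*

1. *Every prediction satisfies $\sum_{i\in M}|\hat{\mathbb P}(i\mid M)-\mathbb P(i\mid M)|\le\varepsilon$. This also holds for every other random utility model that agrees with the answers within their tolerances.*
2. *Every list has size $O(L)$. In total there are $O(N^3L^3)$ tests, on $O(N^3L^2)$ distinct feasible assortments, each with tolerance $\Omega(\varepsilon^2/(C^4L))$.*

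*In particular, the revenue of the output of GreedyCERT is within $2\varepsilon$ of the optimum. If tests are run on independent customers, then with probability at least $1-\delta$ all of this holds and $\mathrm{poly}(N,D,1/\varepsilon)\log(2/\delta)$ customers are used.*

The tests do not depend on prices. One run therefore serves all price vectors and all further constraints on the assortment. This matters in the single-leg problem of Talluri and van Ryzin (2004), where the static problem is solved repeatedly with shifted prices.

We bound the width for five families. In (a), (d) and (e), the alternatives $j=0,\dots,N$ are ranked by utilities $U_j$.

**(a) Error-component models.** There are independent real random variables with arbitrary distributions. Each $U_j$ is the maximum of at most $q$ affine functions, each involving at most $r$ of the variables, where $q,r\ge1$. Ties are broken by a fixed numbering of the affine functions.

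Independent utilities, including MNL, have $q=r=1$. Probit and mixed logit models with $d$ independent factors have $q=1$ and $r=d+1$. The cross-nested logit model with dissimilarity parameters $\gamma_l\in(0,1]$ has $r=2$, and $q$ is the largest number of nests containing one alternative. Indeed, take
$$U_j=\max_l\gamma_l(\ln w_{jl}+\xi_{jl}+\ln S_l),$$
with standard Gumbel $\xi_{jl}$ and positive stable $S_l$ satisfying $\mathbb Ee^{-tS_l}=e^{-t^{\gamma_l}}$ (Tawn 1990). The joint distribution function is then $\exp(-\sum_l(\sum_jw_{jl}e^{-x_j/\gamma_l})^{\gamma_l})$, as required. Nested logit is the case $q=1$.

**(b) Browsing models.** A customer follows a Markov chain with at most $K$ states besides an exit, which is reached almost surely from every state. Each state displays at most one product. She buys the first displayed product that is on offer, and nothing if she exits first. The Markov chain choice model is the case of one state per product.

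**(c) Mallows models.** The probability of a ranking is proportional to $\phi^{\mathrm{inv}}$, where $\phi>0$ and $\mathrm{inv}$ counts inversions relative to a central ranking.

**(d) Gaussian heterogeneity of any dimension.** Here $U_j=v_j+\langle c_j,z\rangle+\xi_j$, where $z$ is a standard normal vector and $|c_j|\le\kappa$ for some $\kappa\ge1$. The $\xi_j$ are independent of each other and of $z$, and are all standard Gumbel or all standard normal. This covers normal mixed logit. After rescaling, it also covers every probit model with nonsingular covariance $\Sigma$, with $\kappa^2=\max_j\Sigma_{jj}/\lambda_{\min}(\Sigma)$.

**(e) Bounded heterogeneity of any shape.** Here $U_j=v_j+\theta_j+\xi_j$, with independent standard Gumbel $\xi_j$. The vector $\theta$ is independent of them and has an arbitrary distribution on $[0,\beta]^{N+1}$.

In (d) and (e) the constants $v_j$ are unrestricted.

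**Theorem 2.** *For $\eta\in(0,1/2]$ and every capacity, the following bounds hold with absolute constants.*

| Family | Bound on $\log D(\eta)$ |
|---|---|
| (a) | $O(r\log(q/\eta)\log(Nqr/\eta))$ |
| (b) | $O(\log^3(NK/\eta))$ |
| (c) | $O(\log^3(N/\eta))$ |
| (d) | $O(\kappa^2\log^6(N/\eta))$ |
| (e) | $O(e^{2\beta}\log^3(N/\eta))$ |

*The width of a finite mixture is at most the sum of the widths of its components.*

Combining the two theorems gives the following.

**Corollary 1.** *Suppose the true model is a mixture of at most $K$ models from families (a)–(e), with $q\le K$ and with $r,\kappa,\beta$ bounded by constants. With probability at least $1-\delta$, GreedyCERT certifies an assortment within $2\varepsilon$ of the optimum using*
$$\exp\big(O(\log^6(NK/\varepsilon))\big)\log(2/\delta)$$
*customers. The exponent $6$ becomes $3$ if no component is from family (d).*

The algorithm is told nothing about the mixture, and no separation or identifiability condition is imposed. If the hypothesis of the corollary fails, the algorithm may take longer, but it remains correct.

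The last theorem shows what this correctness must cost. In it, a test may return all choice probabilities of a feasible assortment exactly.

**Theorem 3.**

1. *Let $1\le k\le C$ be an integer, $N\ge C^3$ and $\varepsilon\le8^{-k}/4$, and let all prices be $1$. Suppose a randomized procedure returns, under every random utility model, a feasible assortment within $\varepsilon$ of the optimum with probability at least $2/3$. Then on some MNL model it makes at least $\frac23N^{k/3}-1$ tests in expectation.*
2. *Suppose a deterministic procedure predicts all choice probabilities of feasible assortments within $\varepsilon$, under every random utility model. Then on each model it makes at least $(D_1(\varepsilon)-1)/C$ tests, where $D_1$ is the width of that model with $L^1$ in place of $L^2$.*

Take $\varepsilon$ small, $\ln(1/\varepsilon)\le C\le1/\varepsilon$ and $N\ge\max\{C^3,1/\varepsilon\}$. Part 1, together with Theorems 1 and 2, then shows that certifying an $\varepsilon$-optimal assortment for an MNL population takes $N^{\Theta(\log(1/\varepsilon))}$ tests in the worst case.

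## 4. Proofs of the main results

Fix a product $i$. Let $y_j$ indicate the event $i\succ j$, and put
$$y_J=\prod_{j\in J}y_j,\qquad f_B=y_0y_B=\chi_{i,B\cup\{i\}},\qquad f[a]=\sum_{B\in\mathcal B_i}a_Bf_B .$$
We write $\|\cdot\|$ for the norm of the finite-dimensional space $L^2(\mu)$. Since $y_j^2=y_j$,
$$G^J_{B,B'}=\langle f_B,\,y_Jf_{B'}\rangle. \tag{2}$$
So with exact matrices, (1) becomes
$$\Phi=\sum_{t=1}^k\big\|f[a_t]-y_{j_t}f[a_{t-1}]\big\|^2+\lambda\sum_{t=0}^k|a_t|^2 .$$

**Proposition 1.** *For all $a_0,\dots,a_k\in\mathbb R^m$, we have $\frac12\Phi\le\hat\Phi\le\frac32\Phi$.*

*Proof.* Each matrix entry is in error by at most $\tau$, and $|a|_1^2\le m|a|^2$. Hence
$$|\hat\Phi-\Phi|\le\tau\sum_{t=1}^k(|a_t|_1+|a_{t-1}|_1)^2\le4\tau m\sum_{t=0}^k|a_t|^2=\frac\lambda2\sum_{t=0}^k|a_t|^2\le\frac\Phi2 .\qquad\square$$

We measure how well the list represents a function $f$ by
$$\rho(f)=\min_a\ \big(\|f-f[a]\|^2+\lambda|a|^2\big).$$

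**Proposition 2.**

1. *If $A$ is accepted with coefficient vector $a$, then $\|f_A-f[a]\|\le4h\sqrt\lambda$ and $|a|^2\le16h$.*
2. *If $A$ is rejected, then $\rho(f_{A_t})>\lambda$ for some prefix $A_t$, and this prefix is not in $\mathcal B_i$.*

*Proof.* For any $a_1,\dots,a_k$, put $e_t=\|f_{A_t}-f[a_t]\|$ and $r_t=\|f[a_t]-y_{j_t}f[a_{t-1}]\|$. We have $e_0=0$ and $f_{A_t}=y_{j_t}f_{A_{t-1}}$, and multiplication by $y_{j_t}$ is a contraction. Therefore
$$e_t\le e_{t-1}+r_t,\qquad r_t\le e_t+e_{t-1}.$$

If $A$ is accepted, Proposition 1 gives $\Phi\le16h\lambda$ at the minimizer. Hence $|a_k|^2\le16h$ and $e_k\le\sum_tr_t\le\sqrt{h\Phi}\le4h\sqrt\lambda$.

Now suppose that $\rho(f_{A_t})\le\lambda$ for all $t\ge1$, and let $a_t$ attain these minima. Then $\sum_tr_t^2\le4\sum_te_t^2$, so
$$\Phi\le4\sum_{t=1}^k\rho(f_{A_t})+\lambda\le5h\lambda .$$
Thus $\hat\Phi\le8h\lambda$ and $A$ is accepted. Finally, if $B\in\mathcal B_i$, the unit vector indexed by $B$ shows that $\rho(f_B)\le\lambda$. $\square$

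The width bounds rest on three lemmas, whose proofs we postpone to the end of the section. Distances are in $L^2$. For independent variables $Z_1,\dots,Z_n$, a *cylinder of size $r$* is an event that fixes the values of at most $r$ of them.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent, each taking at most $s$ values. For $r\ge1$ and $\eta\in(0,1/2]$, there is a space of dimension $(ns+1)^{O(r\log(1/\eta))}$ that contains the constants and is within $\eta$ of the indicator of every union of cylinders of size $r$.*

**Lemma 2.** *Let a Markov chain have at most $K$ states besides an exit that is reached almost surely from every state. Let $T$ be the set of these states that it visits. For $\eta\in(0,1/2]$, there is a space of dimension $\exp(O(\log^3(K/\eta)))$ within $\eta$ of $\mathbf 1[T\cap Y=\emptyset]$ for every set $Y$ of states.*

**Lemma 3.** *Let $F$ be the standard Gumbel or normal distribution function, and let $z$ be a standard normal vector. Let $\varphi(z)=\prod_{j\in B}F(b_j+\langle d_j,z\rangle)$, where $|B|\le N$, $|d_j|\le2\kappa$ and $\kappa\ge1$. For $\zeta\in(0,1/2]$, the function $\varphi$ is within $\zeta$ of a polynomial of degree $O(\kappa^2\log N\log^2(1/\zeta))$.*

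### 4.1. Proof of Theorem 1

**Accuracy.** Put $\sigma=4h\sqrt\lambda$, so that $\sigma\le\varepsilon/(4C)<1$. We have $\mathbb P(i\mid M)=\langle f_A,y_Jf_{A'}\rangle$. By (2), we also have $a^\top G^Ja'=\langle f[a],y_Jf[a']\rangle$. By Proposition 2, these two numbers differ by at most $\sigma+(1+\sigma)\sigma\le3\sigma$. Replacing $G^J$ by $\hat G^J$ adds an error of at most
$$\tau m|a||a'|\le2h\lambda\le\sigma .$$
The error for each product is thus at most $\varepsilon/C$. Summing over $i\in M$ gives part 1.

This argument uses only that the answers are within tolerance for the model considered, so it applies to every consistent model. It also gives $|\hat R(M)-R(M)|\le\varepsilon$, and hence the guarantee for GreedyCERT.

**Number of additions.** Fix $i$ and let $Q=\sum_{B\in\mathcal B_i}f_Bf_B^*$, an operator on $L^2(\mu)$. Consider the potential
$$\Delta=\ln\det(I+G/\lambda)=\ln\det(I+Q/\lambda)\ge0 .$$
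Solving the least-squares problem that defines $\rho$ gives $\rho(f)=\lambda\langle f,(\lambda I+Q)^{-1}f\rangle$. By the matrix determinant lemma, adding a set $B$ to the list multiplies the determinant by $1+\rho(f_B)/\lambda$.

When the prefixes of a rejected set are added, add first the one supplied by Proposition 2. It at least doubles the determinant, and the others do not decrease it. After $T\ge1$ such enlargements,
$$\Delta\ge T\ln2,\qquad m\le1+hT\le CT .$$

Let $W$ be a subspace that attains the width $D$ at $\eta=\varepsilon/(8C^3)$. Since $C\ge4$, we have $\eta^2\le\lambda/(4C)$. Write $G=G_1+G_2$, where $G_1$ and $G_2$ are the Gram matrices of the projections of the $f_B$ onto $W$ and $W^\perp$. Then $G_1$ has rank at most $D$ and trace at most $m$, while $G_2$ has trace at most $m\eta^2$. By concavity of $\ln\det$ and the arithmetic-geometric mean inequality,
$$\Delta\le\ln\det(I+G_1/\lambda)+\frac{\operatorname{tr}G_2}{\lambda}\le D\ln\Big(1+\frac{CT}{D\lambda}\Big)+\frac T4 .$$
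So $x=T/D$ satisfies $(\ln2-\frac14)x\le\ln(1+x)+\ln(C/\lambda)$. This forces $T=O(D\log(C/\varepsilon))$, and hence $m=O(L)$. In particular, every call terminates.

**Number of tests.** Every assortment tested for product $i$ has the form $B\cup B'\cup J\cup\{i\}$, with $B,B'$ in the final list and $|J|\le2$. There are $O(N^2L^2)$ of these, and each is tested for $i$ at most $T+1=O(L)$ times. The tolerance is $\lambda/(8m)$. This proves part 2.

**Customers.** Run the $t$-th test on $\lceil\ln(4t^2/\delta)/(2\tau^2)\rceil$ fresh customers. By Hoeffding's inequality it fails with probability at most $\delta/(2t^2)$, conditionally on the past. These probabilities sum to less than $\delta$. When no test fails, part 2 gives the stated total. $\square$

### 4.2. Proof of Theorem 2

We may build the approximating space on any probability space that carries the ranking. Conditional expectation given the ranking is a linear contraction that fixes each $\chi_{i,M}$, so it turns such a space into a subspace of $L^2(\mu)$ that is at least as good. We may also treat each product $i$ separately, at the cost of a factor $N$ in dimension.

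**Mixtures.** Adjoin the component label to the probability space. Multiply the space for each component by the indicator of that component, and take the sum of these spaces. The squared error is an average of the squared errors within components.

**Family (a).** Say that one affine function *beats* another if it is larger, with ties broken by the numbering. Then $\chi_{i,M}$ is the sum, over the at most $q$ affine functions $V$ of product $i$, of the indicator that no affine function of an alternative in $M\cup\{0\}$ beats $V$.

At most $(N+1)qr$ variables are involved. Write each as a nondecreasing function of its own uniform variable. Divide $[0,1]$ into $s$ equal cells, and let $Z_l$ be the cell of the $l$-th uniform variable.

The event "$V'$ beats $V$" depends on $r'\le2r$ uniform variables and is monotone in each. After reflecting coordinates, it is increasing in all of them. Along each diagonal chain of grid cells in direction $(1,\dots,1)$, it is then nonconstant on at most one cell. There are at most $r's^{r'-1}$ such chains. So, outside an event of probability $2r/s$, it agrees with a union of cylinders of size $2r$.

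Take $s=\lceil8r(N+1)q^3/\eta^2\rceil$. By a union bound over $V'$, each summand of $\chi_{i,M}$ is within $\eta/(2q)$ of the indicator of the complement of a union of such cylinders. Apply Lemma 1 with accuracy $\eta/(2q)$ and sum over $V$.

**Family (b).** Fix $i$, and send the chain to the exit immediately after it first displays $i$. Let $T$ be the set of states it visits, and let $Y_S$ be the set of states that display a product in $S$. Then
$$\chi_{i,M}=\mathbf 1[T\cap Y_{M\setminus\{i\}}=\emptyset]-\mathbf 1[T\cap Y_M=\emptyset].$$
Apply Lemma 2 with accuracy $\eta/2$.

**Family (c).** Fix $i$, and let $X$ be the set of alternatives ranked above $i$. The ranking has three blocks: $X$, $\{i\}$, and the rest. Summing over the orders inside the blocks shows that the probability of a given $X$ is a function of $|X|$ times $\phi^{\mathrm{cr}(X)}$, where $\mathrm{cr}(X)$ counts inversions between blocks.

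Scan the alternatives in the central order. Let the state record the current position, the number of members of $X$ seen so far, and whether the current alternative lies in $X$. The state determines the number of inversions between the current alternative and earlier ones in other blocks. The last state determines $|X|$. So the probability of a sequence of states is a product of factors that depend on consecutive states only, and the sequence is a Markov chain with at most $2(N+1)^2$ states.

The function $\chi_{i,M}$ indicates that this chain avoids every state that places an alternative of $M\cup\{0\}$ in $X$. Apply Lemma 2.

**Families (d) and (e).** In (d), put $\theta_j=\langle c_j,z\rangle$. By projecting $z$, we may assume that it has dimension at most $N+1$. Let $F$ be the distribution function of the $\xi_j$, and fix $i$. Given $(\theta,\xi_i)$, the indicators $y_j$ are independent, with means
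$$\pi_j=F(v_i-v_j+\theta_i-\theta_j+\xi_i).$$
Write $\pi_B=\prod_{j\in B}\pi_j$ and $\psi_S=\prod_{j\in S}(y_j-\pi_j)$. With $A=(M\cup\{0\})\setminus\{i\}$,
$$\chi_{i,M}=\sum_{S\subseteq A}\psi_S\,\pi_{A\setminus S}.$$
The terms are orthogonal, and
$$\sum_{S\subseteq A}2^{|S|}\,\mathbb E\big[\psi_S^2\pi_{A\setminus S}^2\mid\theta,\xi_i\big]=\prod_{j\in A}\big(\pi_j^2+2\pi_j(1-\pi_j)\big)\le1 .$$
Dropping the terms with $|S|>d$, where $d=\lceil2\log_2(2/\eta)\rceil$, therefore costs at most $\eta/2$.

There are at most $(N+1)^d$ functions $\psi_S$ with $|S|\le d$. They do not depend on $M$ and are bounded by $1$. So it suffices to find one space $W_0$ that is within
$$\zeta=\frac{\eta}{2(N+1)^d}$$
of every $\pi_B$, and to use the space $\sum_{|S|\le d}\psi_SW_0$. Note that $\log(1/\zeta)=O(\log^2(N/\eta))$.

Divide the range of $\xi_i$ into $s=\lceil4/\zeta^2\rceil$ intervals of equal probability, and replace $\xi_i$ by a fixed point of its interval. For each $\theta$, the function $\pi_B$ is monotone in $\xi_i$ with values in $[0,1]$, so its oscillations over the intervals sum to at most $1$. The replacement thus costs at most $s^{-1/2}\le\zeta/2$. It remains to approximate $\pi_B$ within $\zeta/2$ for each fixed value of $\xi_i$.

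In (d), Lemma 3 does this with a polynomial in $z$ of degree $k=O(\kappa^2\log^5(N/\eta))$.

In (e), we have $\pi_B=e^{-Y}$, where $Y$ is a nonnegative linear combination of the $N$ variables $e^{\theta_j-\theta_i}\in[e^{-\beta},e^\beta]$. Either $Y\ge\ln(2/\zeta)$ always, or $Y\le e^{2\beta}\ln(2/\zeta)$ always. In the first case use the zero polynomial. In the second, use the Taylor polynomial of $e^{-Y}$ with $k=\lceil e^{2+2\beta}\ln(2/\zeta)\rceil$ terms. Its error is at most $(eY/k)^k\le e^{-k}\le\zeta/2$.

In both cases let $W_0$ be spanned by products of an interval indicator and a monomial of degree at most $k$. Its dimension is at most $s(N+2)^k$, and the stated bounds follow. $\square$

### 4.3. Proof of Theorem 3

**Part 1.** Put $b=\lfloor C/k\rfloor$. Let the utilities be independent on $[0,1]$, with $U_0$ uniform and $\Pr(U_j\le u)=u^{1/b}$ for $j\ge1$. This is the MNL model $\mu$ with all product weights equal to $1/b$. Under $\mu$, every assortment of size $C$ is optimal.

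Choose disjoint blocks $A_1,\dots,A_k$ of $b$ products each, uniformly at random. The largest utility in a block is uniform on $[0,1]$. Let $s_l=1$ if the largest utility in $A_l$ is below $1/2$, and $s_l=-1$ otherwise. These signs are independent with mean zero. So $1-\prod_ls_l$ is a probability density with respect to the law of the utilities, and it defines a random utility model $\nu$.

If $M$ misses some block, integrating out that block shows that $\nu$ and $\mu$ have the same choice probabilities on $M$. If $M$ has size $C$ and contains all the blocks, passing from $\mu$ to $\nu$ lowers its no-purchase probability by
$$\int_0^1\min(u,1-u)^k\,u^{(C-kb)/b}\,du\ \ge\ 2^{-k}\int_{1/2}^1(1-u)^k\,du\ \ge\ 2^{-3k-1}>\varepsilon .$$
Under $\nu$, therefore, every assortment within $\varepsilon$ of the optimum meets all the blocks.

A fixed feasible assortment meets all the blocks with probability at most $b^k(C/N)^k\le N^{-k/3}$. Suppose the procedure makes $n$ tests in expectation on $\mu$. That run is independent of the blocks. So with probability at least $1-(n+1)N^{-k/3}$, neither its output nor any assortment it tests meets all the blocks. On this event, the run on $\nu$ with the same random choices is identical, and its output is wrong. Hence $(n+1)N^{-k/3}\ge2/3$.

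**Part 2.** Suppose the procedure makes $n$ tests on $\mu$. Let $V$ be spanned by the constant $1$ and the $\chi_{i,M}$ of the tested assortments, so that $\dim V\le1+Cn$. Suppose that some $\chi=\chi_{i,M}$, with $M$ feasible, has $L^1(\mu)$ distance more than $\varepsilon$ from $V$. By duality there is a function $\psi$ orthogonal to $V$ with $|\psi|\le1$ and $\mathbb E\psi\chi>\varepsilon$.

The models $(1+\psi)\mu$ and $(1-\psi)\mu$ give the same answers as $\mu$, so they receive the same predictions. Their values of $\mathbb E\chi$ differ by more than $2\varepsilon$, a contradiction. Thus $D_1(\varepsilon)\le1+Cn$. $\square$

### 4.4. Proof of Lemma 1

We use the following consequence of Håstad's switching lemma (Linial et al. 1993; see O'Donnell 2014, Section 4.4). *There is an absolute constant $c$ such that, for $\zeta\le1/2$, every DNF formula of width at most $r$ in uniform bits has Fourier weight at most $\zeta$ above degree $cr\log(1/\zeta)$.* A standard symmetrization transfers this to other product spaces.

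Let $f$ be the indicator of a union of cylinders of size $r$. Let $f=\sum_Sf^{=S}$ be its orthogonal Hoeffding decomposition, in which $f^{=S}$ depends only on the variables in $S$. Let $Z'$ be an independent copy of $Z$. For $b\in\{-1,1\}^n$, let $Z^b$ have $l$-th coordinate $Z_l$ if $b_l=1$ and $Z'_l$ otherwise. For fixed $Z$ and $Z'$, the function $\varphi(b)=f(Z^b)$ is a DNF of width at most $r$.

Let $b$ and $b'$ be uniform, with coordinates that agree independently with probability $(1+t)/2$. Computing $\mathbb Ef(Z^b)f(Z^{b'})$ in two ways gives
$$\mathbb E\sum_St^{|S|}\hat\varphi(S)^2=\sum_S\Big(\frac{1+t}2\Big)^{|S|}\|f^{=S}\|^2 .$$
Compare the coefficients of the powers of $t$ above $k=\lceil cr\log(2/\eta^2)\rceil$. This yields
$$\frac{\eta^2}2\ge\sum_S\Pr\big(\mathrm{Bin}(|S|,\tfrac12)>k\big)\|f^{=S}\|^2\ge\frac12\sum_{|S|>2k}\|f^{=S}\|^2 .$$
So $f$ is within $\eta$ of the span of the indicators of cylinders of size $2k$. There are at most $(ns+1)^{2k}$ of these. $\square$

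### 4.5. Proof of Lemma 2

The chain may run arbitrarily long, so we first shorten it. Put $H=32K^2/\eta^2$. Erasing immediate repetitions from the path gives a Markov chain with no self-loops and the same visited set.

Suppose that some state $a$ now has return probability above $1-1/H$. Then the transition probability from $a$ to some other non-exit state $b$ is at least $1/(2K)$. Let $q_1$ be the probability of never reaching $a$ from $b$, and $q_2$ that of never reaching $b$ from $a$. Considering one excursion from $a$ gives
$$\frac{q_1}{2K}\le\frac1H,\qquad q_2\le\frac1H+\Big(1-\frac1{2K}\Big)q_2 .$$
Both probabilities are therefore at most $2K/H$. By the strong Markov property, exactly one of $a$ and $b$ is visited with probability at most $4K/H$.

Erase all visits to $b$, and let $a$ represent $b$ and every state that $b$ represented. The remaining path is again a Markov chain, and visits to other states are unaffected. Erase repetitions again, and continue until no state has return probability above $1-1/H$.

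Fewer than $K$ states are erased. Outside an event of probability $4K^2/H=\eta^2/8$, each original state is visited exactly when its representative is. In the final chain each state has at most $H$ expected visits, so the expected length is at most $KH$. Truncate this chain at a power of two $n_0\in[8KH/\eta^2,16KH/\eta^2]$. By Markov's inequality, this changes the visited set with probability at most $\eta^2/8$. Thus $\mathbf 1[T\cap Y=\emptyset]$ is within $\eta/2$ of the indicator that the truncated path $X_0,\dots,X_{n_0}$ avoids the representatives of $Y$. Here the path stays at the exit once it arrives.

Next, generate this path by bisection. One variable gives $(X_0,X_{n_0})$. For each dyadic time interval of length at least two and each pair of endpoint states, a further independent variable has the conditional law of the midpoint state given those endpoints. Its law is arbitrary if the endpoints are impossible. By the Markov property, filling in midpoints recursively produces the correct law.

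Each $X_t$ is found by reading at most $r=1+\log_2n_0$ variables. So the event that the path meets a given set of states is a union of cylinders of size $r=O(\log(K/\eta))$. There are at most $1+n_0(K+1)^2$ variables, each with at most $(K+1)^2$ values. Lemma 1 with accuracy $\eta/2$ gives a space of the required dimension. Conditional expectation given the truncated path turns it into a space of functions of the original chain. $\square$

### 4.6. Proof of Lemma 3

We bound sums of partial derivatives, in the manner of Bentkus (1990). Put $v_0=1+\sqrt{2\ln N}$ and $s=1/v_0$. We first claim that for real $v$ and complex $w$ with $|w|\le s$,
$$|1-F(v+w)|\le10\big(1-F(v)+1/N\big). \tag{3}$$

In the Gumbel case, $x=e^{-v-w}$ has positive real part. Hence
$$|1-e^{-x}|\le\min(2,|x|)\le e\min(1,e^{-v})\le5(1-F(v)).$$

In the normal case,
$$|F(v+w)-F(v)|\le sF'(v)e^{|v|s+s^2/2}=se^{s^2}F'(|v|-s).$$
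If $|v|\le v_0$, the middle expression is at most $9(1-F(v))$, by the Mills ratio bound $F'(v)\le(1+|v|)(1-F(v))$. If $|v|>v_0$, the last expression is at most $2/N$. This proves (3).

Put $t=s/11$. Cauchy's estimates applied to (3) give
$$\sum_{l\ge0}|F^{(l)}(v)|\frac{t^l}{l!}\le F(v)+10\big(1-F(v)+1/N\big)\sum_{l\ge1}11^{-l}=1+\frac1N .$$
Let $\Psi(x)=\prod_{j\in B}F(x_j)$. Multiplying these series over $j\in B$ and keeping the terms of total order $n$ gives
$$\frac{t^n}{n!}\sum_{j_1,\dots,j_n}|\partial_{j_1}\cdots\partial_{j_n}\Psi|\le(1+1/N)^N\le e .$$
By the chain rule, the Hilbert–Schmidt norm of $\nabla^n\varphi$ is at most $e(2\kappa n/t)^n$ everywhere.

Let $\varphi_l$ be the Hermite component of $\varphi$ of degree $l$. For $k>n$,
$$\mathbb E\|\nabla^n\varphi\|_{\mathrm{HS}}^2=\sum_ll(l-1)\cdots(l-n+1)\|\varphi_l\|^2\ge(k-n)^n\sum_{l>k}\|\varphi_l\|^2 .$$
Take $k=n+\lceil(4\kappa n/t)^2\rceil$. Truncating the Hermite expansion at degree $k$ then costs at most $e2^{-n}$. The choice $n=\lceil\log_2(e/\zeta)\rceil$ completes the proof. $\square$

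## 5. Summary and discussion

Parametric assumptions usually play two roles in assortment optimization: they limit the data needed, and they justify the answer. GreedyCERT separates the two. Its answer is justified by random utility maximization and the observed sales alone. Structure in the population, whenever it makes the width small, reduces the cost without having to be specified. For the families in Corollary 1 that cost is quasi-polynomial, and polynomial cost is impossible already for the MNL model.

Three questions remain open here. First, Theorem 1 uses the $L^2$ width at accuracy $\varepsilon/(8C^3)$, whereas Theorem 3 uses the $L^1$ width at accuracy $\varepsilon$. We have therefore not shown that the algorithm is optimal on each model. Second, our bound for a general probit model depends on the conditioning of its covariance. Third, we know of no random utility model whose width is more than quasi-polynomial. Uniform approximation of conjunctions (Buhrman et al. 1999) gives $D(\eta)\le N^{O(\sqrt{C\log(1/\eta)})}$ for every model. Any improvement of this bound, even a nonconstructive one, would apply to GreedyCERT unchanged.
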